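# Beyond Makarov Bounds: Sharp Bounds on S-Shaped Functionals of the Treatment Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment decisions depend on how the treatment effect is distributed, yet data reveal only the marginal distributions of the two potential outcomes. Classical formulas give sharp bounds on convex functions of the effect (Fréchet–Hoeffding) and on single values of its distribution function (Makarov). They leave out skewness, S-shaped utilities, and the probability of benefit when patients differ in what counts as a benefit. We solve this identification problem for all bounded S-shaped utilities and arbitrary marginals. The sharp bound on the probability that the effect falls below an independent random threshold is an integral of shortest-path lengths, and this formula holds for all marginals *if and only if* the threshold is unimodal. For symmetric thresholds it reduces to a closed form. We deduce closed-form sharp bounds on all odd central moments of the effect, and the joint identified set of its variance and skewness. Finally, for smooth targets and bounded outcomes with densities bounded below, we show that the covariate-conditional bounds can be learned with quasi-oracle efficiency, without any margin or uniqueness condition.

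## 1 Introduction

A therapy with a positive average effect may help most patients slightly and harm a few severely, or the reverse. What separates these cases is the *aleatoric uncertainty* of the treatment effect $\Delta=Y[1]-Y[0]$, that is, its distribution given the covariates. This conditional distribution of the treatment effect (CDTE) is only partially identified.

Melnychuk, Feuerriegel and van der Schaar [1] developed an orthogonal learner, the AU-learner, for the Makarov bounds on the cumulative distribution function (CDF) of the CDTE. They point out that these bounds are sharp only at one threshold at a time, and that they know of no bounds for measures such as skewness. In this paper, we determine sharp bounds for a class of targets that involve a continuum of thresholds at once.

### 1.1 Challenges

**Challenge ①** is that pointwise bounds cannot be combined without loss. Different thresholds have different extremal couplings, and averaging the Makarov bound over an interval can lose a factor of four (Sec. 5).

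**Challenge ②** is that the targets are neither convex nor concave in $\Delta$. Rank-preserving and rank-reversing couplings need not be extremal, and the bound is an infinite-dimensional linear program.

**Challenge ③** is that the bounds are optimal values. Their debiased estimation usually rests on conditions on the optimizer, such as the argmax and margin assumptions in [1].

### 1.2 Our contributions

1. We prove a *staircase formula* for the sharp bounds on S-shaped functionals. It makes no assumption on the marginals, and we identify exactly when it holds (Theorem 1).
2. We derive a closed form in the symmetric case (Theorem 2). It gives sharp bounds on averages of the CDF, on odd moments, and on skewness (Corollaries 1–3).
3. We prove that an orthogonal learner for smooth targets has second-order bias without conditions on the optimizer (Theorem 3).

## 2 Related Work

**Identification of the distribution of the treatment effect.** Convex functions of $\Delta$ are extremized by the Fréchet–Hoeffding couplings [2]. Sharp bounds on one value of the CDF are due to Makarov [3] and Rüschendorf [4]; see [5, 6] for their causal use and [7] for subgroup versions. Firpo and Ridder [8] showed that these bounds are not uniformly sharp and tightened the implied bounds on functionals. Moments of causal effects are bounded in [9, 10]. The skewness bounds of [10] use only marginal moments, and the authors note that they may not be sharp.

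**Optimal transport on the line.** The closest work is by Plakhov [11]. He treats odd costs of the sum that are strictly concave on the positive half-line, for two *identical* marginals under further assumptions. He shows that the optimal plan belongs to an explicit family with countably many parameters. Uckelmann [12] solved cases with changing convexity for uniform marginals. McCann [13] studied concave functions of the distance, which is a different class. S-shaped *distortions* [14] transform probabilities rather than outcomes and also lead to a different problem.

Our proof uses two known devices: writing an expected cost as a linear functional of a joint CDF [2], and minimizing level set by level set, as in total variation problems [15]. The new step is that the separately optimized level sets assemble into a nonnegative measure.

| Work | Cost | Marginals | Result |
|---|---|---|---|
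| [2] | convex or concave | arbitrary | formula |
| [3, 4] | one step | arbitrary | formula |
| [12] | changing convexity | uniform | optimal plans |
| [11] | odd, one inflection | identical, restricted | parametric family |
| **This paper** | **any S-shape** | **arbitrary** | **formula; closed form if odd** |

**Estimation of bounds.** Ji, Lei and Spector [16] estimate population-level bounds through Kantorovich duality. Our pseudo-outcome is their augmented dual score, and its one-sided validity is their observation. The rates they require for tightness depend on margin conditions. We add a quadratic bound on the duality gap that holds for every smooth function of $\Delta$.

**Research gap.** We know of no earlier formula, valid for general marginals, for the sharp bounds on an S-shaped utility or on the third moment of $\Delta$.

## 3 Identification of S-Shaped Functionals of the Treatment Effect

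**Notation.** We write $z_+=\max(z,0)$, $|B|$ for the Lebesgue measure of $B\subseteq\mathbb R$, and $F^{-1}$ for the quantile function of $F$.

**Problem setup.** We observe i.i.d. copies of $Z=(X,A,Y)$ with a binary treatment $A$, and assume consistency, overlap and exchangeability. Then $F_a(y\mid x)=\mathbb P(Y\le y\mid x,A=a)$ is the conditional CDF of $Y[a]$, and every coupling of these two CDFs is compatible with the data.

In this section, we fix $x$ and drop it from the notation. Minima and maxima of expectations run over all couplings of $F=(F_0,F_1)$. We write $\tau=\mathbb E\Delta$. The effect under rank preservation is $\Delta_{\rm com}=F_1^{-1}(U)-F_0^{-1}(U)$, with $U$ uniform on $(0,1)$.

**Target.** Let $T$ be a real threshold with a known law, independent of the potential outcomes. Put $K(z)=\mathbb P(T>z)$ and

$$V(F)=\min \mathbb E\,K(\Delta)=\min\mathbb P(\Delta<T).$$

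The minimum exists because $K$ is bounded and lower semicontinuous. Upper bounds follow by exchanging the arms, since $\max\mathbb P(\Delta\le T)=1-\min\mathbb P(-\Delta<-T)$.

We call $T$ *unimodal* if its CDF is convex to the left of some point and concave to its right. An atom at the mode is allowed. This covers three uses.

- *Heterogeneous thresholds.* $T$ is the smallest effect that a patient finds worthwhile.
- *S-shaped utilities.* Every bounded, nondecreasing, right-continuous utility that is first convex and then concave is an affine image of a unimodal CDF. For bounded outcomes, every Lipschitz function with one inflection point reduces to this case, up to sign, by adding a linear term.
- *Independent noise.* Let $Y[a]=\tilde Y[a]+\xi_a$, where the noise $(\xi_0,\xi_1)$ has a known law and is independent of $(\tilde Y[0],\tilde Y[1])$. If $\xi_0-\xi_1$ is unimodal, then $T=\delta+\xi_0-\xi_1$ gives sharp bounds on the CDF of $\Delta$ at $\delta$ from the marginals of $\tilde Y[a]$.

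### 3.1 The staircase formula

Every coupling satisfies

$$\mathbb P(Y[0]>y_0,\ Y[1]\le y_1)\ \ge\ G(y_0,y_1):=F_1(y_1)-F_0(y_0).\tag{1}$$

For $t\in(0,1)$, we call $O_t=\{G>t\}\subseteq\mathbb R^2$ the *obstacle* at level $t$.

A *quadrant* is a set $Q(u,v)=\{(y_0,y_1):y_0<u,\ y_1\ge v\}$. A *staircase* is a finite union of quadrants. It can be written uniquely as $S=\bigcup_{i=1}^kQ(u_i,v_i)$ with $u_1<\dots<u_k$ and $v_1<\dots<v_k$. With $v_{k+1}=\infty$, define its *price* and the *capacity* of a set $O$ by

$$\kappa(S)=\sum_{i=1}^k\mathbb P\big(v_i-u_i<T\le v_{i+1}-u_i\big),\qquad \operatorname{cap}(O)=\inf_{\text{staircases }S\supseteq O}\kappa(S).$$

The price is the expected number of times that the boundary of $S$ crosses the line $y_1-y_0=T$ upwards. The capacity is thus the length of a shortest monotone path around the obstacle.

**Theorem 1 (Staircase formula).** *For every $T$ and all CDFs $F_0,F_1$,*

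$$\min\mathbb P(\Delta<T)\ \ge\ \int_0^1\operatorname{cap}(O_t)\,\mathrm dt.\tag{2}$$

1. *If $T$ is unimodal, equality holds for all $F_0,F_1$.*
2. *If $T$ is not unimodal, the inequality is strict for some two-point distributions $F_0,F_1$.*

*Proof.* See Appendix A.2.

The right-hand side treats each level separately and does not require the chosen staircases to come from a joint distribution. Unimodality is exactly the condition under which nothing is lost. For a constant threshold $T=\delta$, the capacity is $1$ for $t$ below $\sup_y\{F_1(y)-F_0(y-\delta)\}$ and $0$ above it. The formula then becomes the Makarov bound.

### 3.2 Closed-form bounds

The Makarov bound uses the *height* of the curve $y\mapsto F_1(y)-F_0(y-\delta)$. Our closed forms use its *widths*,

$$e(\delta,t)=\big|\{y:F_1(y)-F_0(y-\delta)>t\}\big|.$$

Suppose that $T$ has a unimodal density $k$ that is symmetric about $\delta$. Then $k(\delta+z)=w((|z|,\infty))$ almost everywhere, for a measure $w$ on $(0,\infty)$ with $\int 2r\,w(\mathrm dr)=1$. For smooth $k$, we have $w(\mathrm dr)=-k'(\delta+r)\,\mathrm dr$.

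**Theorem 2 (Symmetric thresholds).** *For such $T$ and all $F_0,F_1$,*

$$\min\mathbb P(\Delta\le T)=\int_0^1\inf_{\ell\ge0}J(\ell,t)\,\mathrm dt,\qquad J(\ell,t)=\int_{(0,\ell]}2r\,w(\mathrm dr)+\int_{(\ell,\infty)}e(\delta+r,t)\,w(\mathrm dr).\tag{3}$$

*Proof.* See Appendix A.3. The following corollaries are proved in Appendix A.4.

**Corollary 1 (The CDF over an interval).** *For $\delta_1<\delta_2$,*

$$\min\int_{\delta_1}^{\delta_2}\mathbb P(\Delta\le\delta)\,\mathrm d\delta=\int_0^1\min\{\delta_2-\delta_1,\ e(\delta_2,t)\}\,\mathrm dt.$$

**Corollary 2 (Odd moments).** *Let $p\ge3$ be odd and $\mathbb E|Y[a]|^p<\infty$ for $a=0,1$. For every $\delta$,*

$$\min\mathbb E(\Delta-\delta)^p=\mathbb E(\Delta_{\rm com}-\delta)_+^p-p(p-1)\int_0^1\sup_{\ell\ge0}\int_0^\ell r^{p-2}\{e(\delta+r,t)-2r\}\,\mathrm dr\,\mathrm dt.\tag{4}$$

*The maximum is the negative of this expression with the arms exchanged and $\delta$ replaced by $-\delta$.*

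Write $\underline M(\delta)$ and $\overline M(\delta)$ for these two bounds when $p=3$.

**Corollary 3 (Variance and skewness).** *Assume finite third moments. Some coupling has $\mathbb E(\Delta-\tau)^2=m_2$ and $\mathbb E(\Delta-\tau)^3=m_3$ if and only if*

$$\underline M(\tau+\lambda)\le m_3-3\lambda m_2-\lambda^3\le\overline M(\tau+\lambda)\qquad\text{for all }\lambda\in\mathbb R.$$

*The identified set of the skewness consists of the values $m_3/m_2^{3/2}$ over these pairs with $m_2>0$.*

## 4 An Orthogonal Learner for the Bounds

We now restore the covariates and learn $\theta(x)=V(F(\cdot\mid x))$. In this section, $V(F)=\min\mathbb E\,K(\Delta)$ for any smooth $K$, not necessarily a survival function. Let $\pi_a(x)=\mathbb P(A=a\mid x)$. The nuisance functions are $\eta=(\pi_1,F_0,F_1)$. Their estimate $\hat\eta$ is fitted on a separate fold and is held fixed in expectations.

**Assumption 1.**

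- (i) $Y\in[0,1]$, and for some $c>0$ we have $F_a(y'\mid x)-F_a(y\mid x)\ge c(y'-y)$ whenever $0\le y\le y'\le1$.
- (ii) $\pi_a,\hat\pi_a\ge\pi_{\min}>0$.
- (iii) $K$ and $K'$ are $L$-Lipschitz on $\mathbb R$.

The estimates $\hat F_a(\cdot\mid x)$ may be arbitrary CDFs on $[0,1]$. Only the values of $K$ on $[-1,1]$ matter, so polynomials are covered.

### 4.1 Two-stage learner

By Kantorovich duality [17, Theorem 5.10], any pair $F$ of CDFs on $[0,1]$ has *potentials* $\varphi_0,\varphi_1$ with $V(F)=\sum_a\int\varphi_a\,\mathrm dF_a$ and

$$\varphi_1(y)=\min_{y_0\in[0,1]}\{K(y-y_0)-\varphi_0(y_0)\},\qquad\varphi_0(y)=\min_{y_1\in[0,1]}\{K(y_1-y)-\varphi_1(y_1)\}.\tag{5}$$

For symmetric thresholds, they can be computed without solving a transport problem.

**Proposition 1 (Explicit potentials).** *In Theorem 2, let $k$ be Lipschitz and let $F_0,F_1$ be strictly increasing CDFs on $[0,1]$. Let $\ell(t)$ be the smallest minimizer of $J(\cdot,t)$, and put $s(r)=|\{t:\ell(t)\ge r\}|$. Then, for almost every $y\in[0,1]$,*

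$$\varphi_1'(y)=-w\{r:F_1(y)-F_0(y-\delta-r)>s(r)\},\qquad\varphi_0'(y)=w\{r:F_1(y+\delta+r)-F_0(y)>s(r)\}.$$

*Proof.* See Appendix A.6.

In the first stage, we fit $\hat\eta$ and take potentials $\hat\varphi_a(\cdot\mid x)$ of $\hat F(\cdot\mid x)$, measurably in $x$. We then form the pseudo-outcome

$$\Xi(Z;\hat\eta)=V(\hat F(\cdot\mid X))+\sum_{a=0}^1\frac{\mathbf 1\{A=a\}}{\hat\pi_a(X)}\Big(\hat\varphi_a(Y\mid X)-\int\hat\varphi_a(y\mid X)\,\hat F_a(\mathrm dy\mid X)\Big).$$

In the second stage, we minimize the empirical version of $\mathcal L(g,\hat\eta)=\mathbb E\{\Xi(Z;\hat\eta)-g(X)\}^2$ over a closed convex working model $\mathcal G\subseteq L_2(\mathbb P_X)$. Let $g_*$ be the projection of $\theta$ onto $\mathcal G$.

### 4.2 Theoretical properties

Let $\varepsilon(x)=\sum_a\sup_y|\hat F_a(y\mid x)-F_a(y\mid x)|$.

**Theorem 3 (Orthogonality without a margin condition).** *Under Assumption 1, the following hold.*

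1. ***Second-order bias.*** *The bias $b(x)=\mathbb E\{\Xi(Z;\hat\eta)\mid x\}-\theta(x)$ satisfies*
$$|b(x)|\le\frac{6L}{c}\,\varepsilon(x)^2+\frac L{\pi_{\min}}\,|\hat\pi_1(x)-\pi_1(x)|\,\varepsilon(x).$$
2. ***Quasi-oracle efficiency.*** *For every $g\in\mathcal G$,*
$$\|g-g_*\|_2^2\le2\{\mathcal L(g,\hat\eta)-\mathcal L(g_*,\hat\eta)\}+4\|b\|_2^2.$$
3. ***Efficient influence function.*** *The average bound $\mathbb E\theta(X)$ has the nonparametric efficient influence function $\Xi(Z;\eta)-\mathbb E\theta(X)$. The cross-fitted mean of $\Xi(Z;\hat\eta)$ is asymptotically linear with this influence function if $\|\varepsilon\|_2=o_{\mathbb P}(n^{-1/4})$, $\|\hat\pi_1-\pi_1\|_2=o_{\mathbb P}(1)$, and their product is $o_{\mathbb P}(n^{-1/2})$.*

*Proof.* See Appendix A.5.

The outcome model enters only through the errors of its CDFs. Neither a density nor an argmax has to be estimated consistently, and the extremal coupling need not be unique.

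## 5 Examples

**Normal outcomes.** Let $Y[a]\sim N(\mu_a,1)$, as in several benchmarks of [1], and let $\Phi$ be the standard normal CDF. The curve $\Phi(y)-\Phi(y-h)$ is symmetric and unimodal about $h/2$. By Corollary 1, the smallest possible average of the CDF of $\Delta$ over $[\tau-h,\tau+h]$ is

$$\frac1{2h}\int_{-h/2}^{3h/2}\{\Phi(y)-\Phi(y-h)\}\,\mathrm dy\ \sim\ \frac h{\sqrt{2\pi}}\qquad(h\to0).$$

The Makarov lower bound at $\tau+z$ is $(2\Phi(z/2)-1)_+$. Its average is asymptotic to $h/(4\sqrt{2\pi})$, a quarter of the sharp value.

**Uniform outcomes.** Let both marginals be uniform on $[0,1]$. Then $e(z,t)=(1+z-2t)\mathbf 1\{z>t\}$, and (4) gives

$$\underline M(\lambda)=-\lambda-\lambda^3-\tfrac{27}{256}(1-\lambda)^4,\qquad-\tfrac13\le\lambda\le1.$$

With $q=1-3m_2\in[0,1]$, optimizing over $\lambda$ and using symmetry yields the identified set $|m_3|\le q-q^{4/3}$. Its lower boundary is attained by setting $Y[1]=Y[0]+1-q^{1/3}$ when $Y[0]<q^{1/3}$, and $Y[1]=1-Y[0]$ otherwise. The extreme value $27/256$ agrees with the known range of a third-moment asymmetry measure for copulas [18].

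## 6 Discussion

**Limitations.** The identification results need no regularity of the marginals. The learner needs bounded outcomes, a lower bound on the densities, and a smooth target. It therefore does not cover a constant threshold, and its constants grow as $T$ concentrates. For asymmetric thresholds, a shortest-path problem remains at each level.

**Future work.** Interval probabilities and standardized kurtosis lead to costs with two changes of convexity, which our formula does not cover. We also leave entropy and vector-valued outcomes open.

**Conclusion.** The Makarov bound is the degenerate case of a formula that holds for all unimodal thresholds and for no others. This formula determines what the data can say about S-shaped utilities and the skewness of the treatment effect.

## A Proofs

We repeatedly use that every coupling of $F$ can be written as $(F_0^{-1}(U_0),F_1^{-1}(U_1))$ with uniform, possibly dependent, $U_0,U_1$.

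### A.1 Reduction to finite supports

For $t>0$, the obstacle $O_t$ lies in a single quadrant, because $G>t$ forces $F_1(y_1)>t$ and $F_0(y_0)<1-t$. In particular, $0\le\operatorname{cap}(O_t)\le1$.

**Lemma 1.** *Let $F,\tilde F$ be two pairs of CDFs, with obstacles $O_t,\tilde O_t$. Put $\varepsilon_a=\|F_a-\tilde F_a\|_\infty$ and $\varepsilon=\varepsilon_0+\varepsilon_1$.*

*(a) If $K(z)=\mathbb P(T>z)$, then $|V(F)-V(\tilde F)|\le\varepsilon$.*

*(b) Let $\Psi$ be a monotone set function with $\Psi(\emptyset)=0$ and with values in $[0,1]$ on obstacles. Then $\big|\int_0^1\Psi(O_t)\,\mathrm dt-\int_0^1\Psi(\tilde O_t)\,\mathrm dt\big|\le\varepsilon$.*

*Proof.* (a) Given a coupling $\tilde Y_a=\tilde F_a^{-1}(U_a)$, put

$$Y_0=F_0^{-1}\big((U_0-\varepsilon_0)\bmod1\big),\qquad Y_1=F_1^{-1}\big((U_1+\varepsilon_1)\bmod1\big).$$

This is a coupling of $F$. With probability at least $1-\varepsilon$, neither shift wraps around, and then $Y_0\le\tilde Y_0$ and $Y_1\ge\tilde Y_1$. Since $K$ is nonincreasing with values in $[0,1]$, we get $V(F)\le V(\tilde F)+\varepsilon$. The reverse inequality is symmetric.

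(b) We have $O_{t+\varepsilon}\subseteq\tilde O_t$ and $\tilde O_{t+\varepsilon}\subseteq O_t$. Integrate over $t$. ∎

Every CDF is a uniform limit of finitely supported ones. It therefore suffices to prove (2), its equality case, and (3) for finitely supported marginals. Each $O_t$ is then a staircase, and only finitely many distinct ones occur.

### A.2 Proof of Theorem 1

**Step 1: The inequality.** For a finitely supported signed measure $\nu$ on $\mathbb R^2$, let

$$N_\nu=\sum_{(u,v)}\nu(u,v)\mathbf 1_{Q(u,v)},\qquad\text{so that}\qquad N_\nu(y_0,y_1)=\nu\{u>y_0,\ v\le y_1\}.$$

The function $N_\nu$ determines $\nu$. Hence $\Lambda(N_\nu)=\sum\nu(u,v)K(v-u)$ defines a linear functional. For a staircase,

$$\mathbf 1_S=\sum_{i\le k}\mathbf 1_{Q(u_i,v_i)}-\sum_{i<k}\mathbf 1_{Q(u_i,v_{i+1})},$$

and so $\kappa(S)=\Lambda(\mathbf 1_S)$. In particular,

$$\kappa(S\cup S')+\kappa(S\cap S')=\kappa(S)+\kappa(S').\tag{6}$$

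If $\nu$ is a coupling, then $\{N_\nu>t\}$ is a staircase, and it contains $O_t$ by (1). The layer-cake representation of $N_\nu$ is a finite sum, so

$$\mathbb E_\nu K(\Delta)=\Lambda(N_\nu)=\int_0^1\kappa(\{N_\nu>t\})\,\mathrm dt\ge\int_0^1\operatorname{cap}(O_t)\,\mathrm dt.$$

**Step 2: Two reductions.** Now let $T$ be unimodal with mode $z_0$. Take grids $u_1<\dots<u_p$ and $v_1<\dots<v_q$ that contain the supports of $F_0$ and $F_1$. Let $\operatorname{cap}^\#$ be the capacity computed with *grid staircases*, whose corners lie on this grid. It suffices to prove, for every such grid,

$$V(F)\le\int_0^1\operatorname{cap}^\#(O_t)\,\mathrm dt.\tag{7}$$

Indeed, one grid can contain nearly optimal staircases for all of the finitely many obstacles.

Both sides of (7) are continuous in the finitely many numbers $K(v_j-u_i)$. Spread any atom of $T$ uniformly over $[z_0-\zeta,z_0]$, and then mix the law with $N(z_0,1)$, giving the latter weight $\zeta$. As $\zeta\downarrow0$, the survival functions converge to $K$ at every point. We may therefore assume that $T$ has a density $k$ that is strictly increasing to the left of $z_0$ and strictly decreasing to its right.

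For $h>0$, put $W_h(z)=\mathbb P(z<T\le z+h)$ and $W_h(\pm\infty)=0$. Its almost-everywhere derivative $k(z+h)-k(z)$ is positive for $z<z_0-h$, strictly decreasing on $(z_0-h,z_0)$, and negative for $z>z_0$. Consequently,

$$W_h(z_2)>\min\{W_h(z_1),W_h(z_3)\}\qquad\text{for }-\infty\le z_1<z_2<z_3\le\infty.\tag{8}$$

**Step 3: Nested optimal staircases.** Put $u_0=v_0=-\infty$ and $u_{p+1}=v_{q+1}=\infty$. The grid divides the plane into cells $C_{ij}=[u_i,u_{i+1})\times[v_j,v_{j+1})$, with $0\le i\le p$ and $0\le j\le q$. The grid staircases are exactly the unions of cells that are closed under moving left or up and that avoid column $p$ and row $0$. The function $G$ is constant on each cell.

By (6), the cheapest grid staircases containing $O_t$ are closed under intersection. Let $S_t$ be the smallest one. For $t<t'$, the set $S_t\cup S_{t'}$ is feasible at level $t$, and $S_t\cap S_{t'}$ is feasible at level $t'$. By (6), both are optimal. Hence $S_{t'}\subseteq S_t$.

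Define $N=\int_0^1\mathbf 1_{S_t}\,\mathrm dt$. Then $N\ge G$, and $N=N_\nu$ for a signed measure $\nu$ on the grid. Moreover, $\Lambda(N)$ is the right-hand side of (7).

**Step 4: Inner corners rest on the obstacle.** Fix a grid point $(u_i,v_j)$ and name its four adjacent cells

$$\mathrm{NW}=C_{i-1,j},\quad\mathrm{NE}=C_{ij},\quad\mathrm{SW}=C_{i-1,j-1},\quad\mathrm{SE}=C_{i,j-1}.$$

Call the point an *inner corner* of $S_t$ if $S_t$ contains NE and SW but not SE. This forces $i<p$ and $j>1$. We claim that, in this case,

$$N(\mathrm{NE})=G(\mathrm{NE})\qquad\text{and}\qquad N(\mathrm{SW})=G(\mathrm{SW}).\tag{9}$$

Suppose that $N(\mathrm{NE})>G(\mathrm{NE})$, and let $t'=\max\{t,G(\mathrm{NE})\}$. By nesting, NE lies in $S_{t'}$, but it does not lie in $O_{t'}$. Row $j$ of $S_{t'}$ thus ends at some $u'>u_i$. Consider the rectangles

$$R^+=[u_i,u')\times[v_j,v_{j+1}),\qquad R^-=[u_i,u')\times[v_{j-1},v_j).$$

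- *$R^+$ can be removed from $S_{t'}$.* Row $j-1$ of $S_{t'}\subseteq S_t$ ends at or before $u_i$, and so does row $j$ of $O_{t'}$. Thus $S_{t'}\setminus R^+$ is a grid staircase containing $O_{t'}$. Optimality gives $\Lambda(\mathbf 1_{R^+})\le0$.
- *$R^-$ can be added to $S_t$.* Row $j-1$ of $S_t$ ends exactly at $u_i$, and row $j$ ends at or after $u'$. Thus the disjoint union $S_t\cup R^-$ is a grid staircase. Optimality gives $\Lambda(\mathbf 1_{R^-})\ge0$.

Let $f(v)=\Lambda(\mathbf 1_{[u_i,u')\times[v,\infty)})=W_{u'-u_i}(v-u')$. The two inequalities say that $f(v_j)\le f(v_{j+1})$ and $f(v_j)\le f(v_{j-1})$. This contradicts (8).

Next suppose that $N(\mathrm{SW})>G(\mathrm{SW})$, and let $t'=\max\{t,G(\mathrm{SW})\}$. Column $i-1$ of $S_{t'}$ starts at some $v'<v_j$. By the same reasoning with columns in place of rows, $[u_{i-1},u_i)\times[v',v_j)$ can be removed from $S_{t'}$, and $[u_i,u_{i+1})\times[v',v_j)$ can be added to $S_t$. For

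$$\tilde f(u)=\Lambda(\mathbf 1_{(-\infty,u)\times[v',v_j)})=W_{v_j-v'}(v'-u),$$

we obtain $\tilde f(u_i)\le\min\{\tilde f(u_{i-1}),\tilde f(u_{i+1})\}$. This again contradicts (8), and (9) follows.

**Step 5: The staircases yield a coupling.** We have

$$\nu(u_i,v_j)=N(\mathrm{NW})+N(\mathrm{SE})-N(\mathrm{NE})-N(\mathrm{SW}).$$

A staircase contributes negatively to this expression only if the point is one of its inner corners. So $\nu(u_i,v_j)\ge0$ if the point is not an inner corner of any $S_t$. Otherwise, (9) and $N\ge G$ give

$$\nu(u_i,v_j)\ge G(\mathrm{NW})+G(\mathrm{SE})-G(\mathrm{NE})-G(\mathrm{SW})=0,$$

because $G$ is a function of $y_1$ minus a function of $y_0$. Hence $\nu\ge0$. Its total mass is $N(C_{0q})=1$.

Evaluating $N\ge G$ on the leftmost column and on the top row gives

$$\nu\{v\le y\}\ge F_1(y),\qquad\nu\{u>y\}\ge1-F_0(y).$$

Represent $\nu$ through its own quantile functions and uniforms $U_0,U_1$. Replacing these quantile functions by $F_0^{-1},F_1^{-1}$ can only lower the first coordinate and raise the second. Since $K$ is nonincreasing, the resulting coupling of $F$ costs at most $\Lambda(N)$. This proves (7) and part 1.

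**Step 6: Necessity of unimodality.** The function $W_h/h$ is a density of $T-hU$, with $U$ uniform and independent of $T$. If every $W_h$ were quasi-concave, these laws would all be unimodal. Weak limits of unimodal laws are unimodal [19, Ch. 1], so $T$ would be unimodal too.

For a non-unimodal $T$, there are therefore $h>0$ and $z_1<z_2<z_3$ with $W_h(z_2)<\min\{W_h(z_1),W_h(z_3)\}$. Put $v_i=z_i+h$. Let $Y[0]$ be uniform on $\{0,h\}$ and $Y[1]$ uniform on $\{v_1,v_3\}$. Comparing the two matchings gives

$$2V(F)=K(v_1)+K(v_3)+\min\{W_h(z_1),W_h(z_3)\}.$$

For $t\ge1/2$, we have $O_t=Q(0,v_3)$, with price $K(v_3)$. For $t<1/2$, the obstacle lies in $Q(0,v_1)\cup Q(h,v_2)$, with price $K(v_1)+W_h(z_2)$. Thus (2) is strict. ∎

### A.3 Proof of Theorem 2

Shift $Y[1]$ so that $\delta=0$. For $S\subseteq\mathbb R^2$ and $r\in\mathbb R$, define the diagonal section $S^r=\{y:(y-r,y)\in S\}$. Then $e(r,t)=|O_t^r|$, so $\inf_\ell J(\ell,t)$ is a monotone function of the obstacle that vanishes on $\emptyset$.

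Since $O_t$ lies in a quadrant, $e(r,t)\le r+\text{const}$ for $r\ge0$. Letting $\ell\to\infty$ shows that $\inf_\ell J\le1$. By Lemma 1 and Theorem 1, it remains to prove $\operatorname{cap}(O)=\inf_\ell J(\ell)$ for a staircase $O=O_t$. We drop $t$ from the notation.

A quadrant has the sections $Q(u,v)^r=[v,u+r)$, and

$$K(z)=\int\{(r-z)_+-(-r-z)_+\}\,w(\mathrm dr).\tag{10}$$

By linearity, every staircase satisfies

$$\kappa(S)=\int\big(|S^r|-|S^{-r}|\big)\,w(\mathrm dr).\tag{11}$$

The form of the sections also gives

$$S^r+[0,h]\subseteq S^{r+h}\qquad(h\ge0).\tag{12}$$

**Lower bound.** Let $S\supseteq O$ have corners $(u_i,v_i)$, and put $\ell=\max_i(u_i-v_i)_+$. For $0<r<\ell$, the set $S^{-r}$ is nonempty, so (12) gives $|S^r|-|S^{-r}|\ge2r$. By continuity, this also holds at $r=\ell$. For $r>\ell$, the set $S^{-r}$ is empty and $|S^r|\ge e(r)$. Hence $\kappa(S)\ge J(\ell)$.

**Upper bound.** The function $D(r)=e(r)-2r$ is continuous, piecewise linear with finitely many pieces, and negative for large $r$. For $\ell<\ell'$,

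$$J(\ell)=J(\ell')+\int_{(\ell,\ell']}D\,\mathrm dw.$$

Start from any $\ell$. If $D(\ell)>0$, move right to the first zero of $D$. Otherwise, move left as long as $D\le0$, stopping at $0$ at the latest. Neither move increases $J$, so only two cases need to be considered.

*Case 1: $\ell=0$ and $e(0)=0$.* Then $O^{-r}$ is empty for $r>0$, and $\kappa(O)=J(0)$ by (11).

*Case 2: $\ell>0$, $D(\ell)=0$, and $D>0$ just to the left of $\ell$.* There the slope of $e$ is less than $2$. By (12), the right derivative of $e$ at $r$ is at least the number of components of $O^r$. Hence $O^r$ is a single interval for $r$ just below $\ell$. The increasing union $O^\ell=\bigcup_{r<\ell}O^r$ is therefore an interval $[v,v+2\ell)$.

Put $Q=Q(v+\ell,v)$ and $S=O\cup Q$, so that $Q^r=[v,v+\ell+r)$. By (12), we have $Q^r\subseteq O^r$ for $r\ge\ell$, and $O^r\subseteq Q^r$ for $r\le\ell$. Thus $|S^r|=e(r)$ for $r\ge\ell$, and $|S^r|=(\ell+r)_+$ for $r\le\ell$. Now (11) gives $\kappa(S)=J(\ell)$. ∎

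### A.4 Proofs of the corollaries

**Corollary 1.** Take $T$ uniform on $[\delta_1,\delta_2]$. Then $w$ is an atom of mass $1/(\delta_2-\delta_1)$ at $(\delta_2-\delta_1)/2$. Substitute into (3). ∎

**Corollary 2.** Let $\delta=0$. Equations (3) and (10) are homogeneous in $w$, so they apply to $w_R(\mathrm dr)=p(p-1)r^{p-2}\mathbf 1\{r\le R\}\,\mathrm dr$. Define

$$\psi_R(z)=\int\{(z-r)_+-(-z-r)_+\}\,w_R(\mathrm dr).$$

Then $K(z)=\psi_R(z)+\int(r-z)\,w_R(\mathrm dr)$. Also,

$$\int_0^1e(r,t)\,\mathrm dt=\int\{F_1(y)-F_0(y-r)\}_+\,\mathrm dy=\mathbb E(r-\Delta_{\rm com})_+=\mathbb E(\Delta_{\rm com}-r)_++r-\tau.$$

Substituting both identities into (3) and cancelling the linear terms gives

$$\min\mathbb E\psi_R(\Delta)=\mathbb E\psi_R\big((\Delta_{\rm com})_+\big)-\int_0^1\sup_{\ell\ge0}\int_0^\ell\{e(r,t)-2r\}\,w_R(\mathrm dr)\,\mathrm dt.$$

As $R\to\infty$, the two terms on the right converge monotonically to those in (4). On the left, $|z^p-\psi_R(z)|\le|z|^p\mathbf 1\{|z|>R\}$. The variables $|\Delta|^p\le2^{p-1}(|Y[0]|^p+|Y[1]|^p)$ are uniformly integrable over all couplings, so the minima converge as well. ∎

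**Corollary 3.** The set of attainable pairs $(m_2,m_3)$ is convex, since couplings can be mixed. It is compact by weak compactness of the couplings and uniform integrability. Because

$$\mathbb E(\Delta-\tau-\lambda)^3=m_3-3\lambda m_2-\lambda^3,$$

the stated inequalities are its supporting half-planes in a dense set of directions. Such half-planes determine a compact convex set. ∎

### A.5 Proof of Theorem 3

**Lemma 2 (Quadratic duality gap).** *Let $F,\hat F$ be pairs of CDFs on $[0,1]$. Suppose that $F$ satisfies Assumption 1(i) and $K$ satisfies 1(iii). Let $\hat\varphi_a$ be potentials of $\hat F$, and put $\varepsilon_a=\|F_a-\hat F_a\|_\infty$ and $\varepsilon=\varepsilon_0+\varepsilon_1$. Then*

$$0\le V(F)-\sum_a\int\hat\varphi_a\,\mathrm dF_a\le6L\varepsilon^2/c.$$

*Proof.* The function $H(y_0,y_1)=K(y_1-y_0)-\hat\varphi_0(y_0)-\hat\varphi_1(y_1)$ is nonnegative on $[0,1]^2$. This gives the first inequality.

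Write an optimal coupling of $\hat F$ as $\hat Y_a=\hat F_a^{-1}(U_a)$, so that $H(\hat Y_0,\hat Y_1)=0$ almost surely. Put $Y_a=F_a^{-1}(U_a)$ and $D_a=Y_a-\hat Y_a$. On the open interval between $Y_a$ and $\hat Y_a$, the level $U_a$ lies between $F_a$ and $\hat F_a$. Hence $F_a$ increases by at most $\varepsilon_a$ there, and $|D_a|\le\varepsilon_a/c$. Also, $\mathbb E|D_a|=\int_0^1|F_a-\hat F_a|\le\varepsilon_a$.

The gap is at most $\mathbb EH(Y_0,Y_1)$. The potentials cancel in mixed differences of $H$, so

$$H(Y_0,Y_1)\le H(\hat Y_0,Y_1)+H(Y_0,\hat Y_1)+L|D_0||D_1|.\tag{13}$$

Extend $\hat\varphi_1$ to $\mathbb R$ by (5). It is $L$-Lipschitz, and $\chi(y)=Ly^2/2-\hat\varphi_1(y)$ is convex as a maximum of convex functions. Its second derivative is a measure $\chi''$ with $\chi''([0,1])\le3L$.

Let $\beta=L\hat Y_1-K'(\hat Y_1-\hat Y_0)$. A Taylor bound for $K$ gives, for all $y\in\mathbb R$,

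$$0\le H(\hat Y_0,y)\le\chi(y)-\chi(\hat Y_1)-\beta(y-\hat Y_1).$$

Thus $\beta$ is a subgradient of $\chi$ at $\hat Y_1$. It follows that $H(\hat Y_0,Y_1)\le|D_1|\,\chi''(I)$, where $I$ is the interval between $\hat Y_1$ and $Y_1$ that includes the former and excludes the latter.

The variables $Y_1$ and $\hat Y_1$ are quantiles at the same level $U_1$. So, for each $y$,

$$\mathbb P(y\in I)\le|F_1(y)-\hat F_1(y)|+|F_1(y-)-\hat F_1(y-)|\le2\varepsilon_1.$$

By Fubini's theorem, $\mathbb EH(\hat Y_0,Y_1)\le6L\varepsilon_1^2/c$. The second term in (13) is bounded in the same way, and the third has mean at most $L\varepsilon_0\varepsilon_1/c$. The sum is at most $6L\varepsilon^2/c$. ∎

**Part 1.** At a fixed $x$, taking the conditional expectation of $\Xi$ gives

$$b=\Big(\sum_a\int\hat\varphi_a\,\mathrm dF_a-V(F)\Big)+\sum_a\Big(\frac{\pi_a}{\hat\pi_a}-1\Big)\int\hat\varphi_a\,\mathrm d(F_a-\hat F_a).$$

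Lemma 2 bounds the first term. For the second, integration by parts gives $|\int\hat\varphi_a\,\mathrm d(F_a-\hat F_a)|\le L\varepsilon_a$.

**Part 2.** The projection satisfies $\langle\theta-g_*,g-g_*\rangle\le0$. Therefore,

$$\mathcal L(g,\hat\eta)-\mathcal L(g_*,\hat\eta)=\|g-g_*\|_2^2-2\langle\theta+b-g_*,g-g_*\rangle\ge\tfrac12\|g-g_*\|_2^2-2\|b\|_2^2.$$

**Part 3.** We first show that the potentials are stable. Fix $x$, let $\varphi_a$ be potentials of $F$, and put

$$d_a=\hat\varphi_a-\varphi_a-\int(\hat\varphi_a-\varphi_a)\,\mathrm dF_a.$$

For $y\in[0,1]$ and $0<\rho\le1/2$, obtain $F^\rho$ from $F$ by mixing $F_a$ with a point mass at $y$ of weight $\rho$. This pair satisfies Assumption 1(i) with constant $c/2$. Weak duality, and Lemma 2 with $(F^\rho,F)$ in place of $(F,\hat F)$, give

$$\sum_{a'}\int\hat\varphi_{a'}\,\mathrm dF^\rho_{a'}\le V(F^\rho)\le\sum_{a'}\int\varphi_{a'}\,\mathrm dF^\rho_{a'}+12L\rho^2/c.$$

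Combining this with Lemma 2 for $(F,\hat F)$ yields $\rho\,d_a(y)\le(6L\varepsilon^2+12L\rho^2)/c$. Take $\rho=\varepsilon/4$, or let $\rho\downarrow0$ if $\varepsilon=0$. Then $d_a\le27L\varepsilon/c$. Since $d_a$ has mean zero and $|d_a|\le2L$,

$$\int d_a^2\,\mathrm dF_a\le108L^2\varepsilon/c.$$

The case $\varepsilon=0$ shows that $\Xi(Z;\eta)$ does not depend on the choice of potentials. The coupling in the proof of Lemma 2, used in both directions, gives $|V(\hat F)-V(F)|\le L\varepsilon$. Hence

$$\|\Xi(\cdot;\hat\eta)-\Xi(\cdot;\eta)\|_2^2\le C\big(\|\varepsilon\|_2+\|\hat\pi_1-\pi_1\|_2^2\big),\tag{14}$$

where $C$ depends only on $L$, $c$ and $\pi_{\min}$.

Next consider a path $\mathrm d\mathbb P_\rho=(1+\rho h)\,\mathrm d\mathbb P$ with a bounded, centered score $h$. Its nuisance functions differ from $\eta$ by $O(\rho)$ uniformly, and Assumption 1(i) holds with $c/2$ for small $\rho$. Part 1, applied under $\mathbb P_\rho$ with $\hat\eta=\eta$, gives

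$$\mathbb E_\rho\theta_\rho(X)=\mathbb E_\rho\Xi(Z;\eta)+O(\rho^2).$$

The derivative at $\rho=0$ is $\mathbb E\{\Xi(Z;\eta)h(Z)\}$. Bounded scores are dense among the centered square-integrable functions, which identifies the efficient influence function.

Finally, consider one of a fixed number of equal folds, and condition on its training data. The fold average of $\Xi(Z;\hat\eta)-\Xi(Z;\eta)$ has mean $o_{\mathbb P}(n^{-1/2})$ by part 1 and variance $o_{\mathbb P}(n^{-1})$ by (14). Chebyshev's inequality gives asymptotic linearity. ∎

### A.6 Proof of Proposition 1

The measure $w$ is finite and absolutely continuous. Thus $J(\cdot,t)$ is continuous. It is nondecreasing beyond $1+|\delta|$, so $\ell(t)$ exists.

For $t<t'$, the difference $J(\ell,t)-J(\ell,t')$ is nonincreasing in $\ell$. If $\ell(t')>\ell(t)$, then $J(\ell(t'),t')<J(\ell(t),t')$. This would imply $J(\ell(t'),t)<J(\ell(t),t)$, which is impossible. Hence $\ell(\cdot)$ is nonincreasing.

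Now use this same $\ell(t)$ in (3) for another pair $\tilde F$ of CDFs on $[0,1]$. Weak duality and Fubini's theorem give

$$\sum_a\int\varphi_a\,\mathrm d\tilde F_a\le V(\tilde F)\le\int\Big[2rs(r)+\int\{\tilde F_1(y)-\tilde F_0(y-\delta-r)-s(r)\}_+\,\mathrm dy\Big]w(\mathrm dr),$$

with equality throughout at $\tilde F=F$.

Take $\tilde F_0=F_0$ and $\mathrm d\tilde F_1=(1+\rho h)\,\mathrm dF_1$, with $h$ bounded and centered. The perturbation vanishes outside $[0,1]$. For each $y_0$, the function $y\mapsto F_1(y)-F_0(y_0)-s(y-\delta-y_0)$ is strictly increasing on its domain in $[0,1]$, so it has at most one zero. The kink of the positive part therefore occupies a null set for $\mathrm dy\,w(\mathrm dr)$ within $y\in[0,1]$, and the upper bound is differentiable at $\rho=0$.

The two outer expressions touch at $\rho=0$, so their derivatives agree:

$$\int\varphi_1h\,\mathrm dF_1=\int h(y)\int_y^1w\{r:F_1(z)-F_0(z-\delta-r)>s(r)\}\,\mathrm dz\ F_1(\mathrm dy).$$

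This holds for every bounded centered $h$. By continuity and full support, $\varphi_1$ differs from the inner integral by a constant on $[0,1]$, which is the first formula.

The second formula follows by perturbing $F_0$ in the same way. Here the kink is null because, for fixed $y$, the function $y_0\mapsto F_1(y)-F_0(y_0)-s(y-\delta-y_0)$ is strictly decreasing on its domain in $[0,1]$. ∎
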